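# Minimax Optimality of Hold-Out and Cross-Validation for Arbitrary Learning Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Holding out data is the standard way to evaluate and combine learning algorithms without assumptions, and it appears wasteful. We consider algorithms that train on $n$ examples when $n+m$ independent examples are available. We ask how much any method can gain by reusing the training examples for validation, and we show that the worst-case gain is a constant factor, however large $n$ is. In binary classification, the minimax excess risk over the best of $M$ algorithms has order $\min\{1,\sqrt{\log M/m}\}$. The lower bound covers methods that know the algorithms and may output any classifier. The hold-out confidence bound is likewise optimal up to a constant, which settles the worst-case form of Langford's cross validation problem. For risk estimation under a variance constraint we find the exact minimax error for every $n$ and $m$. Leave-$m$-out cross-validation attains it, and it equals the error of a hold-out set of size $m^*$, for an explicit $m^*\in[m,em)$.

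## 1. Introduction

Comparing learning algorithms on the data at hand is a routine part of applied work. Because the algorithms are often too complex to analyze, the comparison is usually based on validation. The simplest scheme trains on $n$ examples and tests on $m$ others. Cross-validation (Stone 1974, Geisser 1975) rotates these roles, so that every example is eventually tested. Stacking (Wolpert 1992) and the super learner (van der Laan et al. 2007) go further and build a new predictor from the rotated fits.

For example, with a million examples and a thousand folds, cross-validation evaluates a million losses while the hold-out evaluates a thousand. One would expect the first to be far more accurate. However, its guarantees for general algorithms have remainder terms governed by the size $m$ of one fold (van der Vaart et al. 2006, Maillard et al. 2021). The classical lower bounds concern fixed predictors (Tsybakov 2003, Lecué 2007), for which all $n+m$ examples serve as test data. For $M$ classification algorithms, the optimal excess risk is thus only located between
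$$\sqrt{\frac{\log M}{n+m}}\qquad\text{and}\qquad\sqrt{\frac{\log M}{m}}.$$

The same gap arises in risk estimation. Blum et al. (1999) proved that cross-validation is never worse than one hold-out fold, without determining how much can be gained in general. Langford (2005) posed the open problem of deriving from the cross-validated fits a classifier with a small error bound, assuming only independent examples. Our aim is to determine what any method can guarantee in these problems.

### 1.1. Recent developments beyond the hold-out

Most positive results restrict the algorithms. Under stability conditions, cross-validation can be nearly as accurate as a test set of size $n+m$ (Devroye and Wagner 1979, Kale et al. 2011, Kumar et al. 2013). In Gaussian regression, Bellec (2018) asks whether aggregating estimators on their own training data carries an extra price, and shows that for affine estimators it does not. Bellec and Zhang (2021) give oracle inequalities for Lipschitz estimators. Peng (2026) obtains further optimal rates in the affine case and points to sample splitting as the general alternative. Ordentlich (2013) competes with two arbitrary denoisers, by exploiting a known binary symmetric channel.

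The closest negative result is due to Nachum et al. (2025). They exhibit algorithms for which $K$-fold cross-validation has mean squared error of order $1/m$, like a single fold. This concerns one estimator, and leaves open whether another one does better.

Two other works treat broad classes of methods. Luo and Barber (2024) show that black-box tests have little power for the expected risk of an algorithm unless the sample is many times larger than $n$. Gastpar et al. (2024) show that the risk of a fitted predictor may be impossible to estimate from its training sample, even when the algorithm is known. Neither gives the rate in $m$. Moreover, hardness of evaluation does not imply hardness of aggregation, since a method may match the best algorithm without identifying it.

### 1.2. Our contribution

Our lower bounds hold for all methods. A method may inspect the algorithms, run them on any input, and return a predictor unrelated to their outputs. We establish three results, each for all $n$ and $m$.

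1. The hold-out oracle inequality is optimal up to an absolute constant, for both the zero-one and the squared loss (Theorem 4.1).
2. Leave-$m$-out cross-validation is exactly minimax for risk estimation. It improves on the hold-out by a factor less than $e$ (Theorem 4.3).
3. The hold-out confidence bound is optimal up to an absolute constant, even if the method chooses which classifier to certify (Theorem 4.5).

All three lower bounds come from one construction. Every group of about $(n+m)/m$ examples jointly carries a weak vote on the parity of its labels. A learner uses these votes to predict a new label. During validation the same vote is counted once for each member of its group, so the $n+m$ test losses contain only about $m$ observations' worth of information. We store the votes in the features by additive secret sharing (Benaloh and Leichter 1988). This keeps the examples independent and ensures that the sample reveals nothing else.

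## 2. Setup

Fix $n\ge0$ and $m\ge1$, and let $N=n+m$. We observe a sample $S=(Z_1,\dots,Z_N)$ of independent draws from an unknown distribution $D$. A predictor $h$ has risk $L_D(h)=\mathbb E_{Z\sim D}\,\ell(h,Z)$.

A *learner* $A$ maps $n$ examples to a predictor, and its expected risk is $R_D(A)=\mathbb E\,L_D(A(Z_1,\dots,Z_n))$. A *procedure* is any randomized function of $S$. It may depend on the learners, but not on $D$. We write $\mathcal T$ for the collection of ordered $n$-tuples of sample points with distinct indices. All maps are measurable and all logarithms are natural.

In binary prediction, $Z=(x,y)\in\mathcal X\times\{\pm1\}$ and $h:\mathcal X\to[-1,1]$. The zero-one loss is $(1-yh(x))/2$, the error probability of a randomized classifier with mean $h(x)$. The squared loss is $(y-h(x))^2$.

**Definition 2.1 (Price of aggregation).** Let
$$\Delta(n,m,M):=\sup_{\mathcal X,\,A_1,\dots,A_M}\ \inf_{\hat h}\ \sup_D\ \Big\{\mathbb E\,L_D(\hat h)-\min_{j\le M}R_D(A_j)\Big\},$$
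where the infimum is over procedures that output a predictor. We write $\Delta_{01}$ and $\Delta_{\rm sq}$ for the two losses.

For risk estimation we allow any real-valued loss. Following Blum et al. (1999), the target is the risk of a randomly chosen fit,
$$\bar L:=\frac1{|\mathcal T|}\sum_{T\in\mathcal T}L_D(A(T)).$$
The noise level is the variance of the loss on a fresh example,
$$\sigma_D^2:=\mathbb E\,\mathrm{Var}_{Z\sim D}\big[\ell(A(Z_1,\dots,Z_n),Z)\big].$$

**Definition 2.2 (Minimax error of validation).** For $\sigma>0$, let
$$\mathcal V(n,m):=\sup_{\ell,\,A}\ \inf_{\hat R}\ \sup_{D:\ \sigma_D^2\le\sigma^2}\ \mathbb E(\hat R-\bar L)^2,$$
where the outer supremum also ranges over example spaces.

The following quantity governs both problems.

**Definition 2.3 (Effective validation size).** Let
$$m^*=m^*(n,m):=\min_{1\le w\le n+1}\ \binom{N}{w}\Big/\binom{n}{w-1}.$$

**Lemma 2.4.** *The minimum is attained at $w=\min\{n+1,\lfloor (N+1)/m\rfloor\}$. Moreover:*

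*(i) $m\le m^*\le m(1-1/m)^{1-m}<em$, with the convention $0^0=1$.*

*(ii) If $m\ge2$, this $w$ satisfies $\binom N{w-1}\le4\binom n{w-1}$.*

*(iii) If $m\to\infty$ and $n/m\to\infty$, then $m/m^*\to1/e$. If $m\to\infty$ and $N=Km$ for a fixed integer $K$, then $m/m^*\to(1-1/K)^{K-1}$.*

From now on $w$ denotes this minimizer, and
$$k:=\binom n{w-1},\qquad k':=\binom N{w-1},\qquad q:=\binom Nw,\qquad\text{so that } m^*=q/k.$$

## 3. Estimators

### 3.1. Hold-out and cross-validation

The hold-out estimator averages the loss of $A(Z_1,\dots,Z_n)$ over the remaining $m$ examples. Its mean squared error for the risk of that fit is $\sigma_D^2/m$. The leave-$m$-out estimator is
$$\hat R^{CV}:=\frac1{|\mathcal T|}\sum_{T\in\mathcal T}\frac1m\sum_{i\notin T}\ell(A(T),Z_i).$$
When $N=Km$, the $K$-fold estimator $\hat R^{K}$ averages only over the complements of $K$ disjoint folds of size $m$. Its target $\bar L^K$ is the average risk of those $K$ fits.

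### 3.2. A least favorable family based on shared votes

We next describe a random distribution $D$. It depends on a population size $\nu>N$, a dimension $d\ge1$, and a prior on $\beta\in[-1,1]^d$. A *block* is a subset of $[\nu]=\{1,\dots,\nu\}$ of size $w$. Products of vectors are taken coordinatewise.

**Construction 1. Random population with shared votes**

**Step 0.** Draw $\beta$ from the prior, and draw independent uniform signs $y_1,\dots,y_\nu$.

**Step 1.** For each block $B$, draw $g_B\in\{\pm1\}^d$ with mean $\beta$. Given $\beta$, all coordinates of all $g_B$ are independent of each other and of the labels.

**Step 2.** Independently for each block $B$, draw shares $r_{u,B}\in\{\pm1\}^d$, $u\in B$, uniformly subject to
$$\prod_{u\in B}r_{u,B}=g_B\prod_{u\in B}y_u.$$

**Step 3.** Let $x_u=(u,(r_{u,B})_{B\ni u})$, and let $D$ be uniform on $\{(x_u,y_u):u\in[\nu]\}$.

The feature space $\mathcal X$ consists of all pairs of an identifier $u$ and a list of shares indexed by the blocks containing $u$. It is finite and does not depend on the random choices. We write $r_B(x)$ for the share that $x$ holds for $B$.

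Consider a training tuple $T=((x^1,y^1),\dots,(x^n,y^n))$ and a feature $x$, with identifiers $u_1,\dots,u_n,u$. If these are distinct, define the vote
$$V(T,x):=\sum_{C\subseteq[n],\ |C|=w-1}r_{B(C)}(x)\prod_{i\in C}y^i\,r_{B(C)}(x^i),\qquad B(C):=\{u\}\cup\{u_i:i\in C\}.$$
Otherwise set $V(T,x)=0$. The function $V$ does not depend on $D$. For distinct members of the population, Step 2 gives
$$y_u\,V(T,x_u)=\sum_{C}g_{B(C)}.\tag{1}$$

A learner therefore sees $k$ weak votes on each new label. We will show that the whole sample reveals only $q$ votes about $\beta$. This is as much as $q/k=m^*$ fresh test points would reveal.

## 4. Theoretical Results

### 4.1. Optimality of the hold-out oracle inequality

**Theorem 4.1.** *There is an absolute constant $c>0$ such that, for all $n\ge0$, $m\ge1$ and $M\ge2$,*
$$c\min\Big\{1,\sqrt{\frac{\log M}{m}}\Big\}\le\Delta_{01}(n,m,M)\le\sqrt{\frac{\log M}{2m}},$$
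$$c\min\Big\{1,\frac{\log M}{m}\Big\}\le\Delta_{\rm sq}(n,m,M)\le\frac{8\log M}{m}.$$
*The lower bounds hold on finite feature spaces, with labels that are a function of the features.*

The upper bounds are classical and use a single split. The new part is that the lower bounds do not decrease with $n$. To come within a small $\varepsilon$ of the better of two classification algorithms, a procedure needs order $\varepsilon^{-2}$ *additional* examples, even when $n$ already far exceeds $\varepsilon^{-2}$. In particular, for $\log M\le N$, the rate $\sqrt{\log M/N}$ available for fixed classifiers can be guaranteed only against learners that give up a constant fraction of the sample.

Theorem 4.1 also determines the price of competing with learners that use the entire sample, when the sample size is random. Define $\Delta^{\rm Poi}_{01}(\lambda,M)$ as in Definition 2.1, except that the procedure and the learners all receive a Poisson$(\lambda)$ number of examples.

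**Corollary 4.2.** *For $\lambda\ge1$ and $M\ge2$, up to absolute constants,*
$$\Delta^{\rm Poi}_{01}(\lambda,M)\asymp\min\{1,\ \lambda^{-1/4}\sqrt{\log M}\}.$$

### 4.2. Exact minimax error of risk estimation

**Theorem 4.3.** *For every loss, learner and distribution, $\mathbb E(\hat R^{CV}-\bar L)^2\le\sigma_D^2/m^*$. Moreover, for all $n\ge0$ and $m\ge1$,*
$$\mathcal V(n,m)=\frac{\sigma^2}{m^*}.$$

For $n=0$ this is the minimaxity of the sample mean under a variance constraint. For $m>n$ we have $m^*=N$, so cross-validation is as accurate as a fresh test set of the full size. For $1\ll m\ll n$, it always improves on the hold-out by a factor of at least $e-o(1)$, and no estimator guarantees more. The proof shows that the lower bound also holds if the target is $R_D(A)$, or the risk of any mixture of the fits $A(T)$ chosen by the procedure.

The same decomposition gives the exact worst case of the $K$-fold estimator.

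**Proposition 4.4.** *Let $N=Km$ with $K\ge2$. Over all losses, all learners that are symmetric in their examples, and all $D$ with $\sigma_D^2\le\sigma^2$,*
$$\sup\ \mathbb E(\hat R^K-\bar L^K)^2=\sigma^2\Big\{\frac1N+\frac{1-1/K}{m^*(n-m,m)}\Big\}.$$

Table 1 evaluates both formulas using Lemma 2.4(iii). Ordinary $K$-fold cross-validation approaches the minimax error as $K$ grows.

*Table 1. Worst-case mean squared error relative to the hold-out, as $m\to\infty$ with $N=Km$.*

| $K$ | 2 | 3 | 5 | 10 | $\to\infty$ |
|---|---|---|---|---|---|
| $K$-fold | 1 | 0.667 | 0.538 | 0.451 | $1/e$ |
| Minimax | 0.5 | 0.444 | 0.410 | 0.387 | $1/e$ |

### 4.3. Confidence bounds

Consider the zero-one loss and $\delta\in(0,1)$. A *$\delta$-certificate* is a procedure that outputs a classifier $\hat h$ and a number $U$ such that $\mathbb P(L_D(\hat h)>U)\le\delta$ for every $D$. The hold-out certificate takes $\hat h=A(Z_1,\dots,Z_n)$ and adds $\sqrt{\log(1/\delta)/(2m)}$ to its test error. By Hoeffding's inequality it is valid, and $U\le L_D(\hat h)+\sqrt{2\log(1/\delta)/m}$ with probability at least $1-\delta$.

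**Theorem 4.5.** *For all $n\ge0$, $m\ge1$ and $\delta\in(0,1)$, there are a finite feature space and a learner $A$ with the following property. For every $\delta$-certificate there is a distribution $D$ under which, with probability at least $1-\delta^{1/5}$,*
$$U\ \ge\ \max_{T\in\mathcal T}L_D(A(T))+\frac1{25}\min\Big\{1,\sqrt{\frac{\log(1/\delta)}{m}}\Big\}.$$

Taking $m=N/K$ answers the worst-case form of the problem of Langford (2005). No classifier, whether derived from the $K$ fits or in any other way, admits a general bound whose slack is of smaller order than that of a single fold.

## 5. Additional Discussion and Extensions

Our results are minimax statements. They are compatible with the good behavior of cross-validation for stable learners, and they show that some such assumption is necessary for more than a constant gain.

The hard instances have long features. When $N=Km$ and $m\ge2$ we have $w=K$, and the proof of Theorem 4.1 needs only a population of size polynomial in $N$. For fixed $K$, the feature length and the running time of the learners are then polynomial in $N$ and $\log M$. Both grow exponentially with $K$.

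Several questions would require new ideas. The construction uses the fact that the distribution of the features is unknown, and we do not know whether unlimited unlabeled data can improve the rate. The best learner in our instances has risk close to $1/2$, so we do not determine the refined rates when that risk is small. Finally, the constants in Theorems 4.1 and 4.5 are not sharp.

## Appendix A. Proofs for Section 4

In the lower bounds, $D$ is drawn by Construction 1. The sample consists of the population members with independent uniform identifiers $I_1,\dots,I_N$. A test example $(X_0,Y_0)$ has a further independent identifier $I_0$. Let $\mathcal E$ be the event that all $N+1$ identifiers are distinct, so that $\mathbb P(\mathcal E^c)\le(N+1)^2/\nu$.

Expectations include the draw of $D$ unless we condition on it. The symbol $o(1)$ refers to $\nu\to\infty$ with the other parameters fixed, and it is always uniform over procedures.

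On $\mathcal E$, define
$$G^{\rm in}:=\big(g_B:\ B\subseteq\{I_1,\dots,I_N\}\big),\qquad G^{\rm out}:=\big(Y_0\,g_B:\ I_0\in B\subseteq\{I_0,\dots,I_N\}\big).$$
These lists contain $q$ and $k'$ vectors, respectively.

**Proposition A.1.** *Fix distinct values of the identifiers. The conditional law of $(S,X_0)$ given $(\beta,Y_0,G^{\rm in},G^{\rm out})$ depends only on $(G^{\rm in},G^{\rm out})$. The conditional law of $S$ depends only on $G^{\rm in}$. Neither depends on the prior.*

*Proof.* Condition on $\beta$, all labels and all $g_B$. Shares of different blocks are then independent.

If $B\not\subseteq\{I_0,\dots,I_N\}$, at most $w-1$ of its shares are observed. These are independent and uniform, whatever the product of all $w$ shares may be.

If $B\subseteq\{I_0,\dots,I_N\}$, its shares are uniform subject to having product $g_B\prod_{u\in B}y_u$. This product is determined by the labels in $S$ and one entry of $G^{\rm in}$ or $G^{\rm out}$.

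Hence the law of the observed features depends only on the labels in $S$ and on $(G^{\rm in},G^{\rm out})$. Those labels are uniform and independent of $(\beta,Y_0,G^{\rm in},G^{\rm out})$, which proves the first claim. The same argument without $I_0$ proves the second. ∎

**Proposition A.2.** *Fix $F:\mathbb Z^d\to\mathbb R$. Given $\beta$, let $W$ be a sum of $k$ independent copies of $g_B$, and set*
$$\bar F(\beta):=\mathbb E[F(W)\mid\beta],\qquad F_D(T):=\mathbb E_{(x,y)\sim D}\,F(yV(T,x)).$$
*Then $\mathbb E\max_{T\in\mathcal T}(F_D(T)-\bar F(\beta))^2=o(1)$.*

*Proof.* The coordinates of $V$ lie in $[-k,k]$, so $F$ is bounded on the relevant range. Fix $T$, and condition on $\beta$ and on distinct identifiers. By (1), the vectors $y_uV(T,x_u)$ for the $\nu-n$ members $u$ outside $T$ involve disjoint families of blocks. They are therefore independent copies of $W$, and the conditional mean square of $F_D(T)-\bar F(\beta)$ is $O(1/\nu)$. The event $\mathcal E^c$ also contributes $O(1/\nu)$. The result follows by summing over $\mathcal T$, whose size does not depend on $\nu$. ∎

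### A.1. Proofs for Section 4.1

*Proof of Theorem 4.1.*

*Step 1: Upper bounds.* Train every learner on the first $n$ examples, and condition on the fits $h_1,\dots,h_M$.

For the zero-one loss, select the fit with the smallest hold-out error $\hat L(h_j)$. Its expected excess risk is at most $\mathbb E\max_j\{L_D(h_j)-\hat L(h_j)\}$. By Hoeffding's lemma this is at most $\sqrt{\log M/(2m)}$.

For the squared loss, the map $t\mapsto\exp\{-(y-t)^2/8\}$ is concave on $[-1,1]$. The exponentially weighted average forecaster with rate $1/8$ therefore has cumulative regret at most $8\log M$ on the $m$ held-out examples (Cesa-Bianchi and Lugosi 2006, Section 3.3). By convexity, the average of its $m$ successive predictors has expected excess risk at most $8\log M/m$.

In both cases we conclude with $\mathbb E\min_jL_D(h_j)\le\min_jR_D(A_j)$.

*Step 2: The learners.* Since $\Delta$ is nonincreasing in $m$, it suffices to prove the lower bounds for $m\ge2$. Let
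$$d:=\lfloor\log_2M\rfloor,\qquad\varepsilon:=\min\Big\{1,\frac1{50}\sqrt{\frac dm}\Big\},\qquad\alpha:=\frac{\varepsilon}{\sqrt{kd}}.$$
Use Construction 1 with $\beta=\alpha J$, where $J$ is uniform on $\{\pm1\}^d$. For the zero-one loss, define
$$A_j(T)(x):=\operatorname{sign}\langle j,V(T,x)\rangle,\qquad j\in\{\pm1\}^d,$$
with $\operatorname{sign}(0)=0$. For the squared loss, multiply these predictors by $\gamma:=2\varepsilon/5$. If $M>2^d$, repeat a learner.

By (1), for distinct identifiers, $Y_0\langle J,V(T,X_0)\rangle$ is a sum of $kd$ independent signs with mean $\alpha$. By Lemma B.1, its sign has mean at least $\gamma$. Therefore
$$\mathbb E\,R_D(A_J)\le\begin{cases}\frac12-\frac{\varepsilon}{5}+o(1)&\text{(zero-one loss)},\\[2pt] 1-\frac{4\varepsilon^2}{25}+o(1)&\text{(squared loss)}.\end{cases}\tag{2}$$

*Step 3: Information about the test label.* Fix distinct identifiers and let $\mu:=\mathbb E[Y_0\mid G^{\rm in},G^{\rm out}]$. For $l\in[d]$, let $G^{\rm in}_l$ and $G^{\rm out}_l$ collect the $l$th coordinates of the two lists.

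The list $G_l^{\rm in}$ consists of $q$ noisy copies of $J_l$, and $G_l^{\rm out}$ consists of $k'$ noisy copies of $Y_0J_l$. Here each copy is the true sign multiplied by an independent sign with mean $\alpha$. Let
$$t_l:=\mathbb E[J_l\mid G_l^{\rm in}],\qquad s_l:=\mathbb E[Y_0J_l\mid G_l^{\rm out}].$$
Lemma B.2 gives $\mathbb Et_l^2\le2q\alpha^2$ and $\mathbb Es_l^2\le2k'\alpha^2$.

The signs $J_l$ and $Y_0J_l$ are independent, and their product is $Y_0$. Thus $t_l$ and $s_l$ are independent, and $\mathbb E[Y_0\mid G_l^{\rm in},G_l^{\rm out}]=t_ls_l$. Furthermore, the $d$ pairs $(G_l^{\rm in},G_l^{\rm out})$ are independent given $Y_0$. We obtain
$$\mathbb E\mu^2\ \le_{(a)}\ 2\sum_{l=1}^d\mathbb Et_l^2\,\mathbb Es_l^2\ \le\ 8dqk'\alpha^4\ =\ \frac{8\varepsilon^4}{d}\cdot\frac qk\cdot\frac{k'}k\ \le_{(b)}\ \frac{100\,m\varepsilon^4}{d}\ \le_{(c)}\ \frac{\varepsilon^2}{25},$$
where (a) is Lemma B.2, (b) uses Lemma 2.4(i) and (ii), and (c) follows from the choice of $\varepsilon$.

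*Step 4: Conclusion.* Let $\hat h$ be the output of any procedure. By Proposition A.1, for distinct identifiers, $\hat h(X_0)$ and $Y_0$ are independent given $(G^{\rm in},G^{\rm out})$. Conditionally on $\mathcal E$, we thus have
$$\mathbb E[Y_0\hat h(X_0)]\le\mathbb E|\mu|\le\varepsilon/5,\qquad\mathbb E(Y_0-\hat h(X_0))^2\ge1-\mathbb E\mu^2.$$
Hence
$$\mathbb E\,L_D(\hat h)\ge\begin{cases}\frac12-\frac{\varepsilon}{10}-o(1)&\text{(zero-one loss)},\\[2pt] 1-\frac{\varepsilon^2}{25}-o(1)&\text{(squared loss)}.\end{cases}\tag{3}$$

The supremum over $D$ in Definition 2.1 is at least $\mathbb E\,L_D(\hat h)-\mathbb E\,R_D(A_J)$. Subtracting (2) from (3) and letting $\nu\to\infty$ gives $\Delta_{01}\ge\varepsilon/10$ and $\Delta_{\rm sq}\ge3\varepsilon^2/25$. The result follows because $d\ge\frac12\log M$. ∎

*Proof of Corollary 4.2.* Let $p_t$ be the probability that the sample size is $t$.

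For the upper bound we use a weighted form of progressive validation (Blum et al. 1999). Let $\ell_t(j)$ be the loss of $A_j(Z_1,\dots,Z_t)$ on $Z_{t+1}$. Given $t$ examples, output the mixture of the $M$ fits with weights
$$\pi_t(j)\propto\exp\Big\{-\eta\sum_{s<t}p_s\ell_s(j)\Big\}.$$
Applying Hoeffding's lemma at each $t$ and telescoping the logarithm of the normalizing constant, we get, for every $j$,
$$\sum_tp_t\langle\pi_t,\ell_t\rangle\le\sum_tp_t\ell_t(j)+\frac{\log M}{\eta}+\frac\eta8\sum_tp_t^2.$$
Taking expectations and optimizing $\eta$ bounds the excess risk by $(\frac12\log M\sum_tp_t^2)^{1/2}$. For the Poisson law, $\sum_tp_t^2\le\max_tp_t=O(\lambda^{-1/2})$. The excess risk is also at most one.

For the lower bound, let $n=\max\{0,\lfloor\lambda-2\sqrt\lambda\rfloor\}$ and $m=\lceil4\sqrt\lambda\rceil+2$. By Chebyshev's inequality, the sample size lies in $[n,n+m]$ with probability at least $3/4$.

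Use the prior of Step 2 above. Let $b(t)$ be the Bayes risk with $t$ examples, and let $b_J(t)$ be the Bayes risk when $J$ is also revealed. Both are nonincreasing, and $b\ge b_J$. By (2) and (3), for $t\in[n,n+m]$,
$$b(t)-b_J(t)\ge b(n+m)-b_J(n)\ge\varepsilon/10-o(1).$$
Now let $A_j$ be the Bayes rule given $J=j$, at every sample size. Averaged over the prior, every procedure has excess risk at least $\sum_tp_t\{b(t)-b_J(t)\}\ge3\varepsilon/40-o(1)$. Since $m\le7\sqrt\lambda$, the result follows. ∎

### A.2. Proofs for Section 4.2

*Proof of Theorem 4.3.*

*Step 1: Upper bound.* We treat the error as a $U$-statistic, a standard view of leave-$m$-out estimators (Fuchs et al. 2013). Assume $\sigma_D^2<\infty$. Let $\xi(T;z)$ be the average of $\ell(A(T),z)-L_D(A(T))$ over the orderings of $T$. Then $\xi$ has mean zero in $z$, and $\mathbb E\xi^2\le\sigma_D^2$ by Jensen's inequality.

The decomposition of Hoeffding (1948) in the first $n$ arguments gives
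$$\xi(z_1,\dots,z_n;z)=\sum_{C\subseteq[n]}\xi_{|C|}(z_C;z),\qquad\sum_{a=0}^n\binom na\|\xi_a\|^2\le\sigma_D^2,\tag{4}$$
where $\|\cdot\|$ is the $L^2$ norm under independent draws from $D$. Each $\xi_a$ is symmetric in its first $a$ arguments and has mean zero in each of its $a+1$ arguments. Terms that involve different sets of sample indices are therefore orthogonal.

Let $\tilde\xi_a$ be the symmetrization of $\xi_a$ in all $a+1$ arguments, so that $\|\tilde\xi_a\|\le\|\xi_a\|$. Averaging (4) over all training tuples and test indices yields
$$\hat R^{CV}-\bar L=\sum_{a=0}^n\frac{\binom na}{\binom N{a+1}}\sum_{B\subseteq[N],\ |B|=a+1}\tilde\xi_a(Z_B).$$
By orthogonality and Definition 2.3,
$$\mathbb E(\hat R^{CV}-\bar L)^2=\sum_{a=0}^n\frac{\binom na^2}{\binom N{a+1}}\|\tilde\xi_a\|^2\le\frac1{m^*}\sum_{a=0}^n\binom na\|\xi_a\|^2\le\frac{\sigma_D^2}{m^*}.$$

*Step 2: The instance for the lower bound.* Fix $d\ge1$ and $0<\sigma'<\sigma$. Use Construction 1 with $\beta=(\alpha,\dots,\alpha)$, where $(1+\alpha)/2$ has the $\mathrm{Beta}(\sqrt{qd}/2,\sqrt{qd}/2)$ distribution.

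This is the least favorable binomial prior of Hodges and Lehmann (1950). Given $qd$ independent signs with mean $\alpha$, the posterior mean of $\alpha$ is their sum divided by $qd+\sqrt{qd}$. Its mean squared error equals $(1+\sqrt{qd})^{-2}$ for every $\alpha$, so this is the Bayes risk.

Take
$$\ell(h,(x,y))=yh(x),\qquad A(T)(x)=\frac{\sigma'}{\sqrt{kd}}\sum_{l=1}^dV_l(T,x),\qquad\theta:=\sigma'\sqrt{kd}\,\alpha.$$
The losses of the fits are bounded in absolute value by $b:=\sigma\sqrt{kd}$. Apply Proposition A.2 to $F(W)=\sigma'(kd)^{-1/2}\sum_lW_l$ and to $F^2$. Their conditional means are $\theta$ and $\theta^2+\sigma'^2(1-\alpha^2)$. Together with Jensen's inequality for the average over $T$, this gives
$$\mathbb E\max_{T\in\mathcal T}\{L_D(A(T))-\theta\}^2=o(1),\qquad\mathbb E\,\big|\sigma_D^2-\sigma'^2(1-\alpha^2)\big|=o(1).\tag{5}$$
In particular, $\mathbb P(\sigma_D^2>\sigma^2)=o(1)$.

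*Step 3: Conclusion.* Let $\hat R$ be any estimator. Truncating it to $[-b,b]$ does not increase its error, so assume $|\hat R|\le b$. Then
$$\begin{aligned}\sup_{D:\ \sigma_D^2\le\sigma^2}\mathbb E[(\hat R-\bar L)^2\mid D]\ &\ge\ \mathbb E(\hat R-\bar L)^2-4b^2\,\mathbb P(\sigma_D^2>\sigma^2)\\ &\ge_{(a)}\ \mathbb E[(\hat R-\theta)^2\mid\mathcal E]-o(1)\\ &\ge_{(b)}\ \frac{\sigma'^2kd}{(1+\sqrt{qd})^2}-o(1).\end{aligned}$$
Here (a) follows from (5) and boundedness. For (b), Proposition A.1 shows that on $\mathcal E$ the estimator is a randomized function of $G^{\rm in}$, which consists of $qd$ independent signs with mean $\alpha$.

Let $\nu\to\infty$, then $d\to\infty$, and then $\sigma'\uparrow\sigma$. This gives $\mathcal V(n,m)\ge\sigma^2k/q=\sigma^2/m^*$. By (5), the same argument applies when the target is $R_D(A)$ or any convex combination of the risks $L_D(A(T))$. ∎

*Proof of Proposition 4.4.* Let $F_1,\dots,F_K$ be the folds. By (4), $\hat R^K-\bar L^K=K^{-1}\sum_lE_l$, where
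$$E_l=\frac1m\sum_{i\in F_l}\ \sum_{C\subseteq[N]\setminus F_l}\xi_{|C|}(Z_C;Z_i).$$
The terms of $E_l$ are orthogonal, so $\mathbb EE_l^2\le\sigma^2/m$.

Only index sets $C\cup\{i\}$ that meet each of $F_1$ and $F_2$ in exactly one point contribute to $\mathbb EE_1E_2$. There are $m^2\binom{n-m}{a-1}$ such sets of size $a+1$. Applying the Cauchy–Schwarz inequality to each,
$$\mathbb EE_1E_2\le\sum_{a=1}^{n-m+1}\binom{n-m}{a-1}\|\xi_a\|^2\le\sigma^2\max_{1\le a\le n-m+1}\frac{\binom{n-m}{a-1}}{\binom na}=\frac{\sigma^2}{m^*(n-m,m)}.$$
The mean squared error is $K^{-1}\mathbb EE_1^2+(1-1/K)\,\mathbb EE_1E_2$, which gives the upper bound.

For equality, let the examples be uniform signs and let $a$ be the maximizer above. Take $\ell(h,z)=hz$ and $A(z_1,\dots,z_n)=\sigma\binom na^{-1/2}\sum_{|C|=a}\prod_{i\in C}z_i$. Every inequality above is then an equality. ∎

### A.3. Proofs for Section 4.3

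*Proof of Theorem 4.5.* Let $d=1$ and $A(T)(x)=\operatorname{sign}V(T,x)$, and set
$$\varepsilon^2:=\min\Big\{1,\frac{\log(1/\delta)}{2m^*}\Big\},\qquad\alpha:=\frac{\varepsilon}{\sqrt k}.$$
Let $\mathbb P_0$ and $\mathbb P_\alpha$ refer to Construction 1 with $\beta=0$ and $\beta=\alpha$. Fix a $\delta$-certificate $(\hat h,U)$, and let $\mathcal U$ be the event $\{U<\frac12-\frac\varepsilon{20}\}$.

*Step 1: The null.* Under $\mathbb P_0$ the $g_B$ are uniform, so all shares are uniform and independent of the labels. Condition on all features of the population, on $S$, and on the randomness of the procedure. The labels of the unsampled members are still independent uniform signs. Thus
$$\mathbb E_0\{L_D(\hat h)-\tfrac12\}^2\le\frac{N^2+\nu}{4\nu^2}=o(1).$$
Since the certificate is valid for every $D$, we get $\mathbb P_0(\mathcal U)\le\delta+o(1)$.

*Step 2: Change of measure.* By Proposition A.1, on $\mathcal E$ the sample is the same randomized function of $G^{\rm in}$ under both laws. The likelihood ratio of $G^{\rm in}$ has second moment
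$$(1+\alpha^2)^q\le\exp(\varepsilon^2m^*)\le\delta^{-1/2}$$
under $\mathbb P_0$. By the Cauchy–Schwarz inequality, $\mathbb P_\alpha(\mathcal U)\le\delta^{1/4}+o(1)$.

*Step 3: Conclusion.* Apply Proposition A.2 with $F(W)=(1-\operatorname{sign}W)/2$, together with Lemma B.1. With $\mathbb P_\alpha$-probability $1-o(1)$,
$$\max_{T\in\mathcal T}L_D(A(T))\le\frac12-\frac\varepsilon5+\frac\varepsilon{20}.$$
Hence $U\ge\max_TL_D(A(T))+\varepsilon/10$ with $\mathbb P_\alpha$-probability at least $1-\delta^{1/4}-o(1)$.

This exceeds $1-\delta^{1/5}$ once $\nu$ is large, and the required $\nu$ does not depend on the certificate. Some realization of $D$ then satisfies the same bound. Finally, $m^*\le3m$ and $10\sqrt6<25$. ∎

## Appendix B. Technical Results

*Proof of Lemma 2.4.* Let $f(a):=\binom N{a+1}/\binom na$ for $0\le a\le n$. For $a\ge1$,
$$\frac{f(a)}{f(a-1)}=\frac{a(N-a)}{(a+1)(n-a+1)},$$
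which is at most one exactly when $am\le n+1$. Thus $f$ is minimized at $a=\min\{n,\lfloor(n+1)/m\rfloor\}$, and $w=a+1$ is as stated.

(i) The number $m/f(a)$ is the probability that a uniform subset of $[N]$ of size $a+1$ meets a fixed set of size $m$ in exactly one point. It is at most one, so $m^*\ge m$.

Now include each element of $[N]$ independently with probability $1/m$. The resulting set meets the fixed set in exactly one point with probability $(1-1/m)^{m-1}$. Conditioning on its size shows that this probability is at most $\max_am/f(a)=m/m^*$.

(ii) Since $am\le n+1$, we have $N-a\ge(a+1)(m-1)$. By (i),
$$\frac{\binom Na}{\binom na}=m^*\,\frac{a+1}{N-a}\le\frac{m^*}{m-1}\le\Big(\frac m{m-1}\Big)^m\le4.$$

(iii) For $m\ge2$ we have $w=\lfloor(N+1)/m\rfloor$ and
$$\frac m{m^*}=\frac{mw}N\prod_{l=0}^{w-2}\Big(1-\frac{m-1}{N-1-l}\Big).$$
In the first regime $mw/N\to1$, while $m/N$ and $w/N$ tend to zero, so the product tends to $1/e$. In the second regime $w=K$, and each of the $K-1$ factors tends to $1-1/K$. ∎

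**Lemma B.1.** *Let $W$ be a sum of $r$ independent signs with mean $\alpha=\varepsilon/\sqrt r$, where $0\le\varepsilon\le1$. Then $\mathbb E\operatorname{sign}W\ge2\varepsilon/5$.*

*Proof.* Let $s=r^{-1/2}$. Since $\mathbb P(W=t)\ge\mathbb P(W=-t)$ for $t>0$,
$$\mathbb E\operatorname{sign}W\ge\mathbb E\sin(sW)=\operatorname{Im}\,(\cos s+\mathrm i\alpha\sin s)^r.$$
The modulus of this power is at least $(1-\frac1{2r})^r\ge\frac12$. Its argument is $r\arctan(\alpha\tan s)$. By concavity of the arctangent, the argument is at least $r\alpha s=\varepsilon$. It is also at most $r\alpha\tan s\le\varepsilon\tan1<\pi/2$. The imaginary part is therefore at least $\frac12\sin\varepsilon\ge2\varepsilon/5$. ∎

The last lemma is a simple form of the subadditivity used in reconstruction on trees (Evans et al. 2000).

**Lemma B.2.** *Let $\zeta$ be a uniform sign, and let $O_1,\dots,O_r$ be independent given $\zeta$. Let $\mu_i=\mathbb E[\zeta\mid O_i]$ and $\mu=\mathbb E[\zeta\mid O_1,\dots,O_r]$. Then $\mathbb E\mu^2\le2\sum_i\mathbb E\mu_i^2$.*

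*Proof.* The laws of $(O_1,\dots,O_r)$ given $\zeta=\pm1$ have densities $1\pm\mu$ with respect to the unconditional law. Their Hellinger affinity is thus $\mathbb E\sqrt{1-\mu^2}$, and it factorizes over $i$. Therefore
$$1-\mathbb E\mu^2\ge\big(\mathbb E\sqrt{1-\mu^2}\big)^2=\prod_i\Big(\mathbb E\sqrt{1-\mu_i^2}\Big)^2\ge\prod_i(1-\mathbb E\mu_i^2)^2\ge1-2\sum_i\mathbb E\mu_i^2.\qquad∎$$

## References

Bellec, P. C. (2018). Optimal bounds for aggregation of affine estimators. *Annals of Statistics* 46.

Bellec, P. C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Annals of Statistics* 49.

Benaloh, J. and Leichter, J. (1988). Generalized secret sharing and monotone functions. *CRYPTO*.

Blum, A., Kalai, A. and Langford, J. (1999). Beating the hold-out: bounds for K-fold and progressive cross-validation. *COLT*.

Cesa-Bianchi, N. and Lugosi, G. (2006). *Prediction, Learning, and Games*. Cambridge University Press.

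Devroye, L. and Wagner, T. (1979). Distribution-free inequalities for the deleted and holdout error estimates. *IEEE Transactions on Information Theory* 25.

Evans, W., Kenyon, C., Peres, Y. and Schulman, L. (2000). Broadcasting on trees and the Ising model. *Annals of Applied Probability* 10.

Fuchs, M., Hornung, R., De Bin, R. and Boulesteix, A.-L. (2013). A U-statistic estimator for the variance of resampling-based error estimators. arXiv preprint.

Gastpar, M., Nachum, I., Shafer, J. and Weinberger, T. (2024). Fantastic generalization measures are nowhere to be found. *ICLR*.

Geisser, S. (1975). The predictive sample reuse method with applications. *Journal of the American Statistical Association* 70.

Hodges, J. L. and Lehmann, E. L. (1950). Some problems in minimax point estimation. *Annals of Mathematical Statistics* 21.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics* 19.

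Kale, S., Kumar, R. and Vassilvitskii, S. (2011). Cross-validation and mean-square stability. *Innovations in Computer Science*.

Kumar, R., Lokshtanov, D., Vassilvitskii, S. and Vattani, A. (2013). Near-optimal bounds for cross-validation via loss stability. *ICML*.

Langford, J. (2005). The cross validation problem. *COLT*, open problems.

Lecué, G. (2007). Optimal rates of aggregation in classification under low noise assumption. *Bernoulli* 13.

Luo, Y. and Barber, R. F. (2024). The limits of assumption-free tests for algorithm performance. arXiv preprint.

Maillard, G., Arlot, S. and Lerasle, M. (2021). Aggregated hold-out. *Journal of Machine Learning Research* 22.

Nachum, I., Urbanke, R. and Weinberger, T. (2025). The structure of cross-validation error: stability, covariance, and minimax limits. arXiv preprint.

Ordentlich, E. (2013). Denoising as well as the best of any two denoisers. *ISIT*; arXiv:2007.05905.

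Peng, J. (2026). Optimal rates for aggregation of affine estimators. arXiv:2609.07166.

Stone, M. (1974). Cross-validatory choice and assessment of statistical predictions. *Journal of the Royal Statistical Society B* 36.

Tsybakov, A. B. (2003). Optimal rates of aggregation. *COLT*.

van der Laan, M., Polley, E. and Hubbard, A. (2007). Super learner. *Statistical Applications in Genetics and Molecular Biology* 6.

van der Vaart, A., Dudoit, S. and van der Laan, M. (2006). Oracle inequalities for multi-fold cross validation. *Statistics & Decisions* 24.

Wolpert, D. (1992). Stacked generalization. *Neural Networks* 5.
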